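\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\xb}{\overline{x}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\title{A short proof of stability and convergence for gradient descent with non-diminishing, bounded errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Ramaswamy and Bhatnagar gave conditions under which gradient descent ($GD$) with bounded errors has bounded iterates and, if the errors are small enough, ends in a prescribed neighborhood of the minimum set. We give a short, self-contained proof of their theorem. Stability follows by rescaling the iterates at the times when their norm sets a record. Convergence follows from one descent inequality and the fact that a function takes only countably many values at its local minima. The proof needs neither the limit set theorem for differential inclusions nor the perturbation theory of chain recurrent sets. It also yields an explicit error tolerance that is independent of the starting point, the step-sizes and the sample path.
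\end{abstract}

\section{Introduction}\label{sec:introduction}
Consider the problem of minimizing a continuously differentiable function $f:\R^d\to\R$ whose gradient is only known approximately. Gradient descent then takes the form
\begin{equation}\label{eq:GD}
x_{n+1}=x_n-\gamma(n)\bigl(\nabla f(x_n)+\epsilon_n\bigr),\qquad \norm{\epsilon_n}\le\epsilon ,
\end{equation}
where the $\gamma(n)$ are step-sizes. The errors $\epsilon_n$ may be deterministic or random, and they need not tend to zero. A finite-difference estimator with a fixed increment is a typical source of such errors.

Ramaswamy and Bhatnagar \cite{RB} studied (\ref{eq:GD}) under a stability condition on the behavior of $\nabla f$ at infinity, without assuming $\nabla f$ to be Lipschitz. Their Theorem~1 says that the iterates are bounded and describes their limit set. Their main result, Theorem~2, says that \textit{for each $\delta>0$ there is an $\epsilon(\delta)>0$ such that the iterates converge to the $\delta$-neighborhood of the minimum set whenever $\epsilon<\epsilon(\delta)$.}

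Their proof has three stages. Boundedness comes from a set-valued version of the projective scheme of Borkar and Meyn \cite{BM}. The limit set theorem of Bena\"{i}m, Hofbauer and Sorin \cite{BHS05} then places the limit points in the chain recurrent set of a differential inclusion. Finally, the upper-semicontinuity of chain recurrent sets \cite{BHS12} is used to compare that set with the minimum set. In this paper we shorten the first stage and replace the other two by a direct estimate.

\subsection{Our contributions}
\noindent\textbf{(1)} We prove both theorems of \cite{RB} with no added hypothesis. Beyond calculus and compactness, we use the Arzel\`a--Ascoli theorem, the almost everywhere differentiability of Lipschitz curves, and the separation of a point from a closed convex set.

\noindent\textbf{(2)} The stability proof consists of a single passage to the limit. It involves no partition of time into blocks, no projections and no analysis of excursions from a large ball. We also do not need to show that the limiting set-valued map is Marchaud.

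\noindent\textbf{(3)} We observe that the hypotheses of \cite{RB} force the critical values of $f$ to be countable. Hence there is an arbitrarily fine grid of regular values. When the errors are small, $f(x_n)$ is eventually unable to cross this grid upwards, and this keeps $x_n$ near the minimum set.

\noindent\textbf{(4)} The tolerance $\epsilon(\delta)$ is half of a lower bound for $\norm{\nabla f}$ on an explicit set, see (\ref{eq:tolerance}). \textit{It depends on $f$ and $\delta$ alone.}

\section{Definitions used in this paper}\label{sec:definitions}
\noindent\textit{\textbf{[Minimum set, critical points]}} The minimum set $\M$ is the set of all local minimizers of $f$, strict or not, including the global ones. A point $x$ is critical if $\nabla f(x)=0$, and $f(x)$ is then a critical value. All other real numbers are regular values.

\noindent\textit{\textbf{[Neighborhoods and balls]}} We write $d(x,A)=\inf_{z\in A}\norm{x-z}$, with $d(x,\emptyset)=\infty$, and $N^\delta(A)=\{x\mid d(x,A)<\delta\}$. The open and closed Euclidean balls of radius $r$ about the origin are $B_r(0)$ and $\overline{B}_r(0)$.

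\noindent\textit{\textbf{[Upper-limit]}} For sets $K_c\subseteq\R^d$, put $\operatorname{Limsup}_{c\to\infty}K_c=\{w\mid\liminf_{c\to\infty}d(w,K_c)=0\}$.

\noindent\textit{\textbf{[Solution, invariant set]}} A solution of the differential inclusion $\dot y\in H(y)$ is a locally absolutely continuous curve, defined on $[0,\infty)$ or on $\R$, that satisfies the inclusion almost everywhere. A set is invariant if each of its points equals $y(0)$ for some solution $y$ lying in the set.

\noindent\textit{\textbf{[Attractor, fundamental neighborhood]}} A compact invariant set $\mathcal{A}$ is an attractor if it has a neighborhood $U$, called fundamental, with the following property. For every $\rho>0$ there is a $T(\rho)\ge0$ such that every solution with $y(0)\in U$ satisfies $y(t)\in N^\rho(\mathcal{A})$ for all $t\ge T(\rho)$.

\noindent\textit{\textbf{[Internally chain transitive set]}} A compact set $\Lambda$ is internally chain transitive if, for all $p,q\in\Lambda$ and $\rho,T>0$, there are points $p=p_0,p_1,\dots,p_N=q$ of $\Lambda$, $N\ge1$, with the following property. For each $i<N$, some solution starts at $p_i$, runs in $\Lambda$ for a time greater than $T$, and ends at distance less than $\rho$ from $p_{i+1}$.

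\section{Assumptions and comparison to previous literature}
\subsection{Assumptions}\label{sec:assumptions}
Put $G(x)=\nabla f(x)+\overline{B}_\epsilon(0)$, so that (\ref{eq:GD}) reads
\begin{equation}\label{eq:rec}
x_{n+1}=x_n-\gamma(n)g_n,\qquad g_n\in G(x_n).
\end{equation}
If the errors are random and obey their bound almost surely, we fix a sample path on which (\ref{eq:rec}) holds. All our arguments are pathwise, so the conclusions then hold almost surely.

For $c\ge1$ let $G_c(x)=G(cx)/c$, and let $G_\infty(x)$ be the closed convex hull of $\operatorname{Limsup}_{c\to\infty}G_c(x)$. The first four assumptions are those listed in \cite{RB}.
\begin{itemize}
\item[\textbf{(A1)}] $\nabla f$ is continuous, and there is a $K>0$ with $\norm{\nabla f(x)}\le K(1+\norm{x})$ for all $x$.
\item[\textbf{(A2)}] $\gamma(n)>0$, $\sum_n\gamma(n)=\infty$ and $\sum_n\gamma(n)^2<\infty$.
\item[\textbf{(A3)}] For some $a>0$, the inclusion $\dot y\in-G_\infty(y)$ has an attractor $\mathcal{A}\subseteq B_a(0)$ with fundamental neighborhood $\overline{B}_a(0)$.
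\item[\textbf{(A4)}] If $c_k\uparrow\infty$ are positive integers, $z_k\to z$, $w_k\to w$ and $w_k\in G_{c_k}(z_k)$, then $w\in G_\infty(z)$.
\end{itemize}
Since $G_c(x)=\nabla f(cx)/c+\overline{B}_{\epsilon/c}(0)$, the map $G_\infty$ and the validity of $(A3)$ and $(A4)$ do not depend on $\epsilon$.

Theorem~2 of \cite{RB} has one more hypothesis, stated in Remark~1 there and again in its proof: the chain recurrent set of $\dot x=-\nabla f(x)$ is contained in $\M$. A critical point is an equilibrium and hence chain recurrent. So that hypothesis implies the following one, which is all we use.
\begin{itemize}
\item[\textbf{(A5)}] Every critical point of $f$ belongs to $\M$.
\end{itemize}

Assumption $(A3)$ enters only through the following statement.
\begin{itemize}
\item[$(*)$] \textit{No solution $y:\R\to\R^d$ of $\dot y\in-G_\infty(y)$ satisfies $\norm{y(0)}=a$ and $\norm{y(t)}\le a$ for all $t\le0$.}
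\end{itemize}
To see this, choose $\rho>0$ with $N^\rho(\mathcal{A})\subseteq B_a(0)$. Then $\norm{y(-T(\rho))}\le a$ implies $\norm{y(0)}<a$.

\begin{lemma}\label{lem:gradient}
Under $(A1)$, $(A3)$ and $(A4)$, $\norm{\nabla f}$ has a positive lower bound on every closed set that contains no critical point.
\end{lemma}
\begin{proof}
Otherwise the set contains points $z_k$ with $\nabla f(z_k)\to0$. An accumulation point of $\{z_k\}$ would be a critical point in the set, so $\norm{z_k}\to\infty$. Put $c_k=\lceil\norm{z_k}/a\rceil$. Along a subsequence, $c_k\uparrow\infty$ and $z_k/c_k\to u$ with $\norm{u}=a$. The vectors $\nabla f(z_k)/c_k\in G_{c_k}(z_k/c_k)$ tend to $0$, so $0\in G_\infty(u)$ by $(A4)$. The constant solution $y\equiv u$ contradicts $(*)$.
\end{proof}

\subsection{Relevance of our results}\label{sec:comparisons}
\noindent\textbf{(1)} The use of the dynamics at infinity to prove stability of stochastic approximations is due to Borkar and Meyn \cite{BM}. It was extended to set-valued maps in \cite{RBinc}. Scaling by a running maximum appears in Lakshminarayanan and Bhatnagar \cite{LB}, Redder, Ramaswamy and Karl \cite{RRK}, and Mahadevan, Chen, Liu and Zhang \cite{MCLZ}. These three papers treat Lipschitz, single-valued drifts, with noise and either delays or two timescales, and they retain the partition of time into blocks. We center the rescaled path at a record and look backwards. This is the blow-up argument familiar from a priori estimates for partial differential equations, as in Gidas and Spruck \cite{GS}.

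\noindent\textbf{(2)} Lemma~\ref{lem:limit} below is a form of the classical convergence theorem for differential inclusions, see \cite{AC,Fil}. The description of the limit set in Theorem~\ref{thm:stability} is due to Bena\"{i}m \cite{B96} for differential equations and to \cite{BHS05} for inclusions. We include proofs of both. The second is there only to recover all of \cite[Theorem~1]{RB}, and \textit{the proof of the main theorem does not use it.}

\noindent\textbf{(3)} Level-crossing arguments go back at least to Nurminskii \cite{Nur}, and gradient methods with persistent errors were analyzed by Solodov and Zavriev \cite{SZ}. The closest argument to our convergence proof that we know is that of Bolte, Le, Moulines and Pauwels \cite[Lemmas~4 and~6]{BLMP}. They too treat regular values as barriers, and deduce closeness to the critical set from a small oscillation of $f$. They work with Lipschitz semialgebraic functions, use Kurdyka--\L{}ojasiewicz and metric subregularity inequalities, and obtain a rate in $\epsilon$. Those inequalities are not available here. The classical fact that $f(\M)$ is countable, together with Lemma~\ref{lem:gradient}, takes their place, and we argue on the interpolated iterates directly.

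\noindent\textbf{(4)} Tadi\'c and Doucet \cite[Theorem~2.1]{TD} bound the asymptotic distance to the chain recurrent set when $\nabla f$ is locally Lipschitz. Their bound depends on a compact set that eventually contains the iterates. Paul, Shenoy and Mahindrakar \cite{PSM} allow martingale noise as well as bias, but assume that an input-to-state Lyapunov function is given. Neither of these hypotheses is made in \cite{RB} or here.

\begin{remark}
Assumption $(A5)$ cannot be dropped. For $f(x)=x^2/2+2\cos x$ we have $G_\infty(x)=\{x\}$, and $(A1)$, $(A3)$ and $(A4)$ hold. However, error-free $GD$ started at the strict local maximum $0$ never moves. In particular, density of the regular values, which \cite[Remark~1]{RB} suggests as a sufficient condition, does not ensure convergence to $\M$. Section~\ref{sec:extensions} shows what it does ensure.
\end{remark}

\section{Proof of stability and convergence}\label{sec:proof}
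Let $t_n=\sum_{i<n}\gamma(i)$, so that $t_n\to\infty$. For $t\in[t_n,t_{n+1})$ put $[t]=t_n$ and $\xb(t)=x_n-(t-t_n)g_n$. Thus $\xb$ is the polygonal path through the iterates. A prime will denote the right derivative. By (\ref{eq:rec}) and $\gamma(n)\to0$,
\begin{equation}\label{eq:path}
-\xb'(t)\in G\bigl(\xb([t])\bigr)\ \text{ for all }t\ge0,\qquad \lim_{t\to\infty}(t-[t])=0 .
\end{equation}

\begin{lemma}\label{lem:limit}
Assume $(A1)$, $(A2)$ and $(A4)$. Let $c_k$ be positive integers. Suppose either that $c_k\uparrow\infty$ and $H=G_\infty$, or that $c_k\equiv1$ and $H=G$. Let $\tau_k\to\infty$ and
\[
y_k(t)=\xb(\tau_k+t)/c_k,\qquad t\ge-\tau_k .
\]
If $\{y_k(0)\}$ is bounded and the $y_k'$ are uniformly bounded on each compact interval, then a subsequence of $\{y_k\}$ converges locally uniformly on $\R$ to a solution of $\dot y\in-H(y)$.
\end{lemma}
\begin{proof}
By the Arzel\`a--Ascoli theorem we may assume that $y_k\to y$ locally uniformly, with $y$ locally Lipschitz. Fix a time $t$ at which $y$ is differentiable, and a vector $p\in\R^d$. After passing to a sufficiently sparse subsequence and relabeling,
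\[
q_k:=k\bigl(y_k(t+1/k)-y_k(t)\bigr)\to\dot y(t).
\]
Since $q_k$ is the mean of $y_k'$ over $[t,t+1/k]$, there is an $s_k$ in that interval for which $w_k:=y_k'(s_k)$ satisfies $\langle p,w_k\rangle\ge\langle p,q_k\rangle$. Along a further subsequence, $w_k\to w$. By (\ref{eq:path}),
\[
-w_k\in G_{c_k}\bigl(y_k(u_k)\bigr),\qquad\text{where } u_k:=[\tau_k+s_k]-\tau_k\to t .
\]
As $y_k(u_k)\to y(t)$, we get $-w\in H(y(t))$, by $(A4)$ in the first case and by continuity of $\nabla f$ in the second. So for every $p$, the closed convex set $-H(y(t))$ contains a $w$ with $\langle p,w\rangle\ge\langle p,\dot y(t)\rangle$. By the separation theorem it contains $\dot y(t)$.
\end{proof}

\subsection{Main Results}\label{sec:main}
The two theorems are numbered as in \cite{RB}.

\begin{theorem}\label{thm:stability}
Under $(A1)$--$(A4)$, and for any error bound $\epsilon$, the iterates (\ref{eq:rec}) satisfy $\sup_n\norm{x_n}<\infty$. Moreover, they converge to a compact, connected, invariant and internally chain transitive set of $\dot y\in-G(y)$.
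\end{theorem}
\begin{proof}
\textit{Stability.} With $L=K+\epsilon$ we have $\norm{g_n}\le L(1+\norm{x_n})$, and hence
\begin{equation}\label{eq:growth}
1+\norm{x_{n+1}}\le e^{L\gamma(n)}(1+\norm{x_n}).
\end{equation}
Suppose that the iterates are unbounded. Then there are indices $m_k\to\infty$ with
\[
\norm{x_{m_k}}=\max_{n\le m_k}\norm{x_n},\qquad 1\le c_k:=\lceil\norm{x_{m_k}}/a\rceil\uparrow\infty .
\]
The paths $y_k(t)=\xb(t_{m_k}+t)/c_k$ satisfy
\[
\norm{y_k(0)}\to a,\qquad \norm{y_k(t)}\le a\ \text{ for }t\le0,\qquad \norm{y_k'(t)}\le L(1+a)e^{L\max(t,0)} ,
\]
where the last bound uses the choice of $m_k$ for $t\le0$ and (\ref{eq:growth}) for $t>0$. The limit provided by Lemma~\ref{lem:limit} contradicts $(*)$.

\smallskip
\noindent\textit{The limit set.} Let $\Lambda$ be the intersection over $t\ge0$ of the closures of $\xb([t,\infty))$. These sets are nested, compact and connected. So $\Lambda$ is non-empty, compact and connected, and $d(\xb(t),\Lambda)\to0$. Since $\xb$ and $\xb'$ are bounded, Lemma~\ref{lem:limit} applies with $c_k\equiv1$. Thus every sequence $\tau_k\to\infty$ has a subsequence along which $\xb(\tau_k+\cdot)$ converges to a solution of $\dot y\in-G(y)$, necessarily lying in $\Lambda$. Given $p\in\Lambda$, we may choose $\tau_k$ with $\xb(\tau_k)\to p$. This proves invariance.

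Now fix $p,q\in\Lambda$ and $\rho,T>0$. By the subsequence property, there is a $\tau_*$ such that every $\tau\ge\tau_*$ admits a solution $y^\tau$ in $\Lambda$ with
\[
\norm{y^\tau(t)-\xb(\tau+t)}<\rho/2\qquad\text{for }|t|\le2T .
\]
By the proof of invariance, we can arrange $y^{s_0}(0)=p$ for some $s_0\ge\tau_*$, as large as we please. Choose $s>s_0+T$ with $\norm{\xb(s)-q}<\rho/2$, and divide $[s_0,s]$ by points $s_0<s_1<\dots<s_N=s$ with gaps in $(T,2T]$. Put $p_i=y^{s_i}(0)$ for $i<N$, and $p_N=q$. Both $y^{s_i}(s_{i+1}-s_i)$ and $p_{i+1}$ are at distance less than $\rho/2$ from $\xb(s_{i+1})$. This gives the required chain.
\end{proof}

\begin{remark}
Theorem~1 of \cite{RB} is printed with $\dot y\in G(y)$, whereas the iterates follow $\dot y\in-G(y)$. The printed statement also holds. To obtain it, choose $s\ge\tau_*$ first and then $s_0>s+T$, let the $s_i$ decrease, and use the reversed curves $t\mapsto y^{s_i}(-t)$.
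\end{remark}

We now prove the main theorem. From Theorem~\ref{thm:stability} we need only the boundedness of the iterates.

\begin{theorem}\label{thm:main}
Assume $(A1)$--$(A5)$. For every $\delta>0$ there is an $\epsilon(\delta)>0$, depending only on $f$ and $\delta$, such that the iterates (\ref{eq:rec}) with $\epsilon<\epsilon(\delta)$ are bounded and lie in $N^\delta(\M)$ for all large $n$.
\end{theorem}
\begin{proof}
\textit{Choice of $\epsilon(\delta)$.} Let $r=\delta/3$ and $F=\{x\mid d(x,\M)\ge r\}$. By $(A5)$ and Lemma~\ref{lem:gradient}, there is a $\mu>0$ with $\norm{\nabla f}\ge\mu$ on $F$. Put $\eta=\mu r/3$.

Each element of $f(\M)$ is the minimum of $f$ over some ball with rational center and radius, so $f(\M)$ is countable. Pick a real number $v_0$ outside the countable set $f(\M)+\eta\mathbb{Z}$. The grid $V=v_0+\eta\mathbb{Z}$ then misses $f(\M)$. By $(A5)$, the closed set $S=F\cup f^{-1}(V)$ contains no critical point. Lemma~\ref{lem:gradient} allows us to choose $\epsilon(\delta)>0$ so that
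\begin{equation}\label{eq:tolerance}
\norm{\nabla f(x)}\ge2\epsilon(\delta)\qquad\text{for all }x\in S .
\end{equation}

\noindent\textit{Descent on $S$.} Let $\epsilon<\epsilon(\delta)$. By Theorem~\ref{thm:stability}, $\xb$ and $\xb'$ are bounded. So is the continuous, piecewise $C^1$ function $\varphi(t)=f(\xb(t))$. By (\ref{eq:path}) and the uniform continuity of $\nabla f$ on bounded sets, there is a $T_0$ with
\[
\norm{\xb'(t)+\nabla f(\xb(t))}\le\epsilon(\delta)\qquad\text{for }t\ge T_0 .
\]
Write $b(t)=\norm{\nabla f(\xb(t))}$. When $\xb(t)\in S$, the right side above is at most $b(t)/2$, so $\norm{\xb'(t)}\le 3b(t)/2$. Since $\varphi'(t)=\langle\nabla f(\xb(t)),\xb'(t)\rangle$, we obtain
\begin{equation}\label{eq:descent}
\varphi'(t)\le-\tfrac12\,b(t)^2\le-\tfrac13\,b(t)\norm{\xb'(t)}\qquad\text{if }t\ge T_0\text{ and }\xb(t)\in S .
\end{equation}

\noindent\textit{The values oscillate by at most $\eta$.} Suppose that $\varphi(s)<v<\varphi(t)$ with $v\in V$ and $T_0\le s<t$. At the last time $u\in[s,t]$ with $\varphi(u)=v$, we would have $\xb(u)\in S$ and $\varphi'(u)\ge0$, contrary to (\ref{eq:descent}). Hence no point of $V$ lies strictly between the lower and upper limits of $\varphi$, and so
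\begin{equation}\label{eq:osc}
\limsup_{t\to\infty}\varphi(t)-\liminf_{t\to\infty}\varphi(t)\le\eta .
\end{equation}

\noindent\textit{The iterates stay near $\M$.} For $s\ge T_0$, let $\sigma(s)$ be the first time $t\ge s$ with $d(\xb(t),\M)\le r$. On $[s,\sigma(s))$ the path lies in $F$, so (\ref{eq:descent}) holds there with $b\ge\mu$. Its first inequality shows that $\sigma(s)$ is finite, because $\varphi$ is bounded. Its second gives
\[
d(\xb(s),\M)\le r+\int_s^{\sigma(s)}\norm{\xb'(t)}\,dt\le r+\frac3\mu\bigl(\varphi(s)-\varphi(\sigma(s))\bigr).
\]
By (\ref{eq:osc}), $\limsup_{s\to\infty}d(\xb(s),\M)\le r+3\eta/\mu=2r<\delta$. Since $x_n=\xb(t_n)$, the theorem follows.
\end{proof}

\section{Extensions and conclusions}\label{sec:extensions}
We have derived the main theorem of \cite{RB} from one rescaling argument and one descent inequality. Three extensions can be read off from the proof.

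First, square summability of the step-sizes was used only to get $\gamma(n)\to0$. Both theorems therefore hold for all positive step-sizes with $\gamma(n)\to0$ and $\sum_n\gamma(n)=\infty$.

Second, $\epsilon(\delta)$ does not depend on the starting point or the step-sizes, so Theorem~\ref{thm:main} can be applied to any tail of the sequence. It is thus enough that $\limsup_n\norm{\epsilon_n}<\epsilon(\delta)$ on the given sample path. In particular, $\epsilon_n\to0$ implies $d(x_n,\M)\to0$. This covers the asymptotically bounded and the vanishing errors discussed in \cite{RB}.

Third, suppose that $(A5)$ is replaced by the weaker assumption that the regular values of $f$ are dense in $\R$. Then Theorem~\ref{thm:main} holds with the set of critical points in place of $\M$. Indeed, let $V$ consist of one regular value from each interval $(j\eta/2,(j+1)\eta/2)$, $j\in\mathbb{Z}$. This set is closed and meets every open interval of length greater than $\eta$, and the rest of the proof is unchanged. Our convergence argument does not cover functions whose critical values contain an interval. Such functions are excluded by the hypotheses of \cite[Theorem~2]{RB}.

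\begin{thebibliography}{99}
\bibitem{AC} J.-P. Aubin and A. Cellina. \textit{Differential Inclusions: Set-Valued Maps and Viability Theory}. Springer, 1984.
\bibitem{B96} M. Bena\"{i}m. A dynamical system approach to stochastic approximations. \textit{SIAM J. Control Optim.}, 34:437--472, 1996.
\bibitem{BHS05} M. Bena\"{i}m, J. Hofbauer and S. Sorin. Stochastic approximations and differential inclusions. \textit{SIAM J. Control Optim.}, 44:328--348, 2005.
\bibitem{BHS12} M. Bena\"{i}m, J. Hofbauer and S. Sorin. Perturbations of set-valued dynamical systems, with applications to game theory. \textit{Dynamic Games and Applications}, 2:195--205, 2012.
\bibitem{BLMP} J. Bolte, T. Le, E. Moulines and E. Pauwels. Inexact subgradient methods for semialgebraic functions. arXiv:2404.19517v1, 2024.
\bibitem{BM} V. S. Borkar and S. P. Meyn. The O.D.E. method for convergence of stochastic approximation and reinforcement learning. \textit{SIAM J. Control Optim.}, 38:447--469, 2000.
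\bibitem{Fil} A. F. Filippov. \textit{Differential Equations with Discontinuous Righthand Sides}. Kluwer, 1988.
\bibitem{GS} B. Gidas and J. Spruck. A priori bounds for positive solutions of nonlinear elliptic equations. \textit{Comm. Partial Differential Equations}, 6:883--901, 1981.
\bibitem{LB} C. Lakshminarayanan and S. Bhatnagar. A stability criterion for two timescale stochastic approximation schemes. \textit{Automatica}, 79:108--114, 2017.
\bibitem{MCLZ} V. Mahadevan, C. Chen, S. D. Liu and S. Zhang. Convergence of two-timescale Markovian stochastic approximations with applications in reinforcement learning. arXiv:2605.31172, 2026.
\bibitem{Nur} E. A. Nurminskii. Conditions for the convergence of the algorithms of nonlinear programming. \textit{Kibernetika}, no.~6, 1972.
\bibitem{PSM} A. K. Paul, K. Shenoy and A. D. Mahindrakar. Stochastic recursive inclusions under biased perturbations: an input-to-state stability perspective. arXiv:2601.11462, 2026.
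\bibitem{RBinc} A. Ramaswamy and S. Bhatnagar. A generalization of the Borkar--Meyn theorem for stochastic recursive inclusions. arXiv:1502.01953, 2015.
\bibitem{RB} A. Ramaswamy and S. Bhatnagar. Analysis of gradient descent methods with non-diminishing, bounded errors. arXiv:1604.00151, 2016.
\bibitem{RRK} A. Redder, A. Ramaswamy and H. Karl. Stability and convergence of distributed stochastic approximations with large unbounded stochastic information delays. arXiv:2305.07091, 2023.
\bibitem{SZ} M. V. Solodov and S. K. Zavriev. Error stability properties of generalized gradient-type algorithms. \textit{J. Optim. Theory Appl.}, 98:663--680, 1998.
\bibitem{TD} V. B. Tadi\'c and A. Doucet. Asymptotic bias of stochastic gradient search. arXiv:1709.00291, 2017.
\end{thebibliography}
\end{document}
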